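# Convergence to local minimizers of regular nonlinear programs using subspaces of nonpositive curvature

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods based on one direction of negative curvature converge to second-order KKT points, which need not be minimizers. We present a method for problems with nonlinear equality constraints and simple bounds whose limit points are all local minimizers. It requires a feasible starting point, uniform linear independence of the active constraints on the initial level set, and a known bound on the problem constants. Strict complementarity and second-order sufficiency are not required. The cost is governed by the largest number $\kappa$ of independent directions of negative or small curvature at approximate second-order KKT points. Given Lipschitz-continuous derivatives up to order $p\ge2$, a point that is $\varepsilon$-feasible and $\varepsilon$-optimal on a ball of fixed radius is found in $O(\varepsilon^{-1-\kappa/(p+1)}\log^2(1/\varepsilon))$ evaluations, whatever the number $n$ of variables. For fixed $\kappa$, $p$ and problem constants, the arithmetic is polynomial in $n$ and $1/\varepsilon$. On a fixed compact feasible set the exponent drops to $\kappa/(p+1)$. Among deterministic methods, the first exponent is optimal for $\kappa\ge2$ and the second for $\kappa\ge1$.

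**Key words.** Nonconvex optimization – Negative curvature – Local minimizers – Evaluation complexity

## 1. Introduction

This paper concerns the computation of local minimizers of

$$
\min_x\ f(x)\quad\text{s.t.}\quad c(x)=0,\quad x\ge0, \tag{1}
$$

where $f:\mathbb R^n\to\mathbb R$ and $c:\mathbb R^n\to\mathbb R^m$ are smooth and need not be convex.

Moguerza and Prieto [14] combined an augmented Lagrangian interior-point method with the curvilinear search of Moré and Sorensen [15]. Their main result [14, Theorem 2] states that a subsequence of the iterates converges to second-order KKT points of (1). It assumes Lipschitz-continuous third derivatives, strict complementarity, a Jacobian of full rank on the feasible set, and bounded iterates and penalty parameters.

Such points may fail to be minimizers even under these assumptions. An example is the point $(1,2)$ for the objective $(x_1-1)^3$ and the constraint $x_1+x_2=3$. Without strict complementarity, Gould and Toint [7] showed that minimizers of barrier functions may converge to a non-minimizer of a quadratic program.

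Later work has quantified the cost of reaching second-order points. See He, Huang and Lu [9] for a class that includes (1), Hinder and Ye [10] for inequality constraints, and Goyens, Eftekhari and Boumal [8] and Dimou and O'Neill [6] for equality constraints. Anandkumar and Ge [2] reach third-order points of unconstrained problems. Cartis, Gould and Toint [3, 4] bound the evaluations needed to meet conditions of higher order, using subproblems that involve the global minimization of polynomials in $n$ variables. However, necessary conditions of a fixed order do not imply minimality.

Minimality is ensured by global search, at a cost of order $\varepsilon^{-d/(p+1)}$ for $d$ degrees of freedom and Lipschitz-continuous $p$-th derivatives [17, 18]. Some exponential dependence must be expected, since recognizing or finding local minimizers is NP-hard already for quadratic programs [1, 16].

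We show that the exponent depends only on the degeneracy of the problem at its approximate second-order KKT points, measured by an integer $\kappa$. For a problem with a compact level set that satisfies our assumptions and strict complementarity, $\kappa$ can be taken to be the largest nullity of the reduced Hessian at a second-order KKT point. Under the assumptions of Section 2 we obtain three results.

- A nearly feasible point that is optimal to within $\varepsilon$, on a ball whose radius does not depend on $\varepsilon$ or $n$, can be computed with $O(\varepsilon^{-1-\kappa/(p+1)}\log^2(1/\varepsilon))$ evaluations. For fixed $\kappa$, $p$ and problem constants, the arithmetic is polynomial in $n$ and $1/\varepsilon$ (Theorem 1).
- As $\varepsilon\to0$, every limit point of the computed points is a local minimizer. For a fixed problem with a compact level set, the factor $\varepsilon^{-1}$ disappears from the cost (Theorem 2).
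- No deterministic method improves on the worst-case exponent $1+\kappa/(p+1)$ when $\kappa\ge2$, or on the exponent $\kappa/(p+1)$ for a fixed feasible set when $\kappa\ge1$ (Theorem 3).

For $p=2$ the method uses the same derivatives as [14]. It is a different algorithm, and its hypotheses differ too. We drop strict complementarity and all assumptions on the iterates. In exchange we need a feasible starting point, linear independence of the active constraints on the initial level set, and a bound on the problem constants.

The closest earlier idea is due to Vavasis [19], who approximates the global minimum of a quadratic program by placing a grid on its negative eigenspace. See also [11], and [13] for a reformulation with auxiliary variables related to the one in Section 4. Here this idea is applied locally, after eliminating the equality constraints as in reduced gradient methods. It is combined with a reuse of derivatives that yields the optimal exponent.

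The lower bound on a fixed feasible set is the classical hidden-bump argument [17, 18]. The dimension-free lower bound uses an adversary in the tradition of [12, 17], on a feasible set with exponentially many sheets. To our knowledge, both this lower bound and the upper bounds for (1) are new.

Section 2 fixes the notation and the assumptions. Section 3 describes the search directions, and Section 4 the subspace search and the complete algorithm. The convergence results are stated in Section 5 and the lower bounds in Section 6. Section 7 contains some conclusions. All proofs are in the Appendix.

## 2. Notation and general comments

Norms are Euclidean or induced by the Euclidean norm, $\nabla c$ is the $m\times n$ Jacobian, and the minimum of two vectors is taken componentwise. Let $\mathcal F$ be the feasible set, let $x^0\in\mathcal F$ be given, and set
$$\mathcal F_0=\{x\in\mathcal F: f(x)\le f(x^0)\}.$$
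We fix an integer $p\ge2$. An *evaluation* returns $f$, $c$ and their derivatives up to order $p$ at one point. Arithmetic is exact, and a symmetric eigenvalue decomposition counts as polynomially many operations.

Adapting a definition from [5], we call $x\ge0$ an *$(\varepsilon,\delta)$-minimizer* if

$$
\operatorname{dist}(x,\mathcal F)\le\varepsilon,\qquad f(x)\le f(y)+\varepsilon\quad\text{for all }y\in\mathcal F\text{ with }\|y-x\|\le\delta. \tag{2}
$$

If $\delta$ shrinks like $\sqrt\varepsilon$, this is essentially a first-order condition. In this paper $\delta$ stays fixed as $\varepsilon\to0$.

We assume that a constant $L\ge1$ with the following properties is known.

- **A.1** On the ball of radius $1/L$ about any point of $\mathcal F_0$, the functions $f$, $c$ and their derivatives up to order $p$ are Lipschitz-continuous with constant $L$.
- **A.2** For every $x\in\mathcal F_0$, the columns of $\nabla c(x)$ with $x_i\ge1/L$ form a matrix whose $m$-th singular value is at least $1/L$.
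- **A.3** $f(x^0)-\inf_{\mathcal F}f\le L$.

Assumption A.2 is a uniform version of the linear independence constraint qualification (LICQ). At KKT points, LICQ also follows from the hypotheses of [14], if strict complementarity is understood to hold for all multipliers. Indeed, when $\nabla c$ has full rank, a linear dependence would let us move the multipliers along a line until that of some active bound vanished.

We now define the measure of degeneracy. Write $\mathcal L(x,\lambda)=f(x)-\lambda^Tc(x)$ and $z=\nabla f(x)-\nabla c(x)^T\lambda$. For $\tau\ge0$, a pair $(x,\lambda)$ with $x\in\mathcal F_0$ is *$\tau$-critical* if $\|\min(x,z)\|\le\tau$ and

$$
d^T\nabla_{xx}\mathcal L(x,\lambda)\,d\ge-\tau\|d\|^2\quad\text{for all } d\in\ker\nabla c(x)\text{ with } d_i=0\text{ whenever }x_i\le\tau. \tag{3}
$$

The $0$-critical pairs are the second-order KKT points, in the sense of [14], that lie in $\mathcal F_0$. The *index* of a $\tau$-critical pair is the largest dimension of a subspace of

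$$
\{d\in\ker\nabla c(x):\ d_i=0\text{ whenever }z_i>\tau\} \tag{4}
$$

on which $d^T\nabla_{xx}\mathcal L(x,\lambda)\,d\le\tau\|d\|^2$. Let $\kappa_\tau$ be the largest index of a $\tau$-critical pair, or zero if there is none. It is nondecreasing in $\tau$ and at most $n-m$.

For $\tau=0$ and under strict complementarity, the index is the nullity of the reduced Hessian. Each active bound with a zero multiplier adds at most one to it, and may add nothing. For the function $\frac12x^TQx$ at the origin, all $n$ bounds have zero multipliers, yet the index is only the number of nonpositive eigenvalues of $Q$. Saddle points that violate (3) do not contribute to $\kappa_\tau$.

The algorithm receives $x^0$, $L$ and tolerances $\tau,\varepsilon>0$. It does not need to know $\kappa_\tau$.

## 3. Computation of the search directions

### 3.1. The reduced problem

Let $x\ge0$ be the current iterate. Set $\mathcal B=\{i:x_i\ge1/(2L)\}$ and let $\mathcal N$ be its complement. Let $A$ be the matrix $\nabla c(x)$ with the columns in $\mathcal N$ replaced by zeros.

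Choose an orthogonal matrix $(Y\ Z)$ such that the columns of $Y$ span the row space of $A$, and the columns of $Z$ include the coordinate vectors $e_i$, $i\in\mathcal N$. We label the column $e_i$ by $i$. Put $b_i=x_i$ for these columns and $b_i=+\infty$ for the other columns of $Z$.

**Lemma 1.** *Assume A.1 and A.2, and let $r_0=1/(100L^4)$. There is a constant $\Lambda\ge L$, computable from $L$ and $p$, with the following property. If $x\ge0$ lies within distance $r_0$ of a point of $\mathcal F_0$, then $Y$ has $m$ columns, and there is a map $R(\xi)=x+Z\xi+Yv(\xi)$ on $\{\xi\in\mathbb R^{n-m}:\|\xi\|\le r_0\}$ such that:*

*(a) $c(R(\xi))=0$, and $R(\xi)\ge0$ if and only if $\xi\ge-b$. Every $y\in\mathcal F$ with $\|y-x\|\le r_0$ equals $R(Z^T(y-x))$.*

*(b) The map $R$, the function $F=f\circ R$ and the derivatives of $F$ up to order $p$ are Lipschitz-continuous with constant $\Lambda$.*

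*(c) Given $\xi\ge-b$ in this ball and $\eta\in(0,\frac12]$, one can compute a nonnegative point within $\eta$ of $R(\xi)$, and symmetric tensors within $\eta$ of $D^jF(\xi)$, $0\le j\le p$. This takes $O(\log(1/\eta))$ evaluations and $n^{O(p)}\log(1/\eta)$ operations, with constants depending only on $L$ and $p$.*

Near $x$, problem (1) thus becomes the minimization of $F$ subject to $\xi\ge-b$.

### 3.2. Descent and negative curvature directions

The parameters of the method are

$$
\gamma=\tfrac12\min(\tau,r_0),\qquad \delta=\frac{\gamma}{8\Lambda},\qquad \eta=\frac{\varepsilon}{50\Lambda},\qquad h=\eta^{1/(p+1)}. \tag{5}
$$

We take $\varepsilon$ small enough that

$$
h\le\delta^2/72. \tag{6}
$$

In particular $\eta\le\varepsilon\le\delta^5$.

Let $\tilde F_0$, $g$ and $H$ be the approximations of $F(0)$, $\nabla F(0)$ and $\nabla^2F(0)$ given by Lemma 1(c). The descent direction is $d_x=-\min(b,g)$. If $\|d_x\|>\delta$, we take the step

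$$
\xi=\frac{\delta}{2\Lambda}\,\frac{d_x}{\|d_x\|}. \tag{7}
$$

Otherwise we examine the principal submatrix of $H$ indexed by $\{i:b_i>\gamma\}$. If it has an eigenvalue below $-\gamma$, let $d_n$ be a corresponding unit eigenvector, extended by zeros and signed so that $g^Td_n\le0$. We then take

$$
\xi=\delta\, d_n. \tag{8}
$$

### 3.3. The subspace of small curvature

If neither step is available, a second-order method would have no substantial progress to make. In this case we set
$$S=\{i:g_i>\gamma\}.$$
Since $\|\min(b,g)\|\le\delta<\gamma$, we have $S\subset\mathcal N$ and $\|b_S\|\le\delta$.

Delete from $H$ the rows and columns in $S$. Let the columns of $V$ be orthonormal eigenvectors for all eigenvalues of the remaining matrix that are at most $\gamma$, extended by zeros on $S$. Their number is denoted by $q$.

## 4. The subspace search

### 4.1. The convex subproblems

The search approximately minimizes $F$ on

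$$
\Omega=\{\xi\ge-b:\ \xi_S=-b_S,\ \|\xi\|\le2\delta\}.
$$

This set contains the point $\xi^0$ that equals $-b_S$ on $S$ and zero elsewhere. For $u\in\mathbb R^q$ define

$$
G_u(\xi)=F(\xi)+\tfrac32\Lambda\|V^T\xi-u\|^2. \tag{9}
$$

Then $F=\min_uG_u$, and we will show that each $G_u$ is strongly convex on $\Omega$.

Let $U\subset[-1,1]^q$ be a grid with $O(\eta^{-q/2})$ points that comes within $\sqrt\eta$ of every point of the cube. If $q=0$, it is a single point. For each $u\in U$, starting from $\xi^0$, we perform

$$
\xi^{j+1}=\Pi_\Omega\Big(\xi^j-\frac1{4\Lambda}\big[\tilde g(\xi^j)+3\Lambda V(V^T\xi^j-u)\big]\Big),\qquad 0\le j<J. \tag{10}
$$

Here $J=1+\lceil\delta^{-1}\log(1/\eta)\rceil$, and $\tilde g$ is the approximation of $\nabla F$ defined below. Outside $S$, the projection $\Pi_\Omega(\xi)$ has components $\max(-b_i,\alpha\xi_i)$, with the largest $\alpha\in[0,1]$ allowed by the norm constraint. It can be computed by sorting.

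### 4.2. Reusing the derivatives

All the subproblems of one search share a list of *centers*, initially empty. When $F$ or $\nabla F$ is needed at $\xi$, we look for a center within distance $h$ of $\xi$. If there is none, $\xi$ becomes a center, and its tensors are computed by Lemma 1(c). The approximations $\tilde F(\xi)$ and $\tilde g(\xi)$ come from the Taylor polynomial formed with the tensors of the center. By Lemma 1 and $h^{p+1}=\eta$,

$$
|\tilde F(\xi)-F(\xi)|\le4\Lambda\eta,\qquad \|\tilde g(\xi)-\nabla F(\xi)\|\le4\Lambda h^p. \tag{11}
$$

Among the final iterates of the runs (10), the search returns a point $\hat\xi$ with the smallest value of $\tilde F$.

### 4.3. The algorithm

> **Algorithm SNC** (subspace of nonpositive curvature)
>
> Set $x=x^0$ and define the parameters by (5).
>
> **repeat**
>
> 1. Form the reduced problem at $x$, and compute $\tilde F_0$, $g$ and $H$.
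> 2. If step (7), or else step (8), is available, let $\xi$ be that step and go to 4.
> 3. Compute $\hat\xi$ by the subspace search. If $\tilde F(\hat\xi)\ge\tilde F_0-\varepsilon/2$, **return** $x$. Otherwise set $\xi=\hat\xi$.
> 4. Replace $x$ by a nonnegative point within $\eta$ of $R(\xi)$.

## 5. Theoretical results

The argument has three parts.

- Steps (7) and (8) reduce the objective by an amount independent of $\varepsilon$ (Lemma 2).
- The subspace search is started only at $\tau$-critical points, and its dimension is at most $\kappa_\tau$ (Lemma 3).
- The search finds an almost optimal point on a ball of radius $\delta$, with a number of evaluations that does not depend on $n$ (Lemma 4).

In the three lemmas we assume A.1, A.2 and (6). We also assume that $x\ge0$ is within $\eta$ of a point of $\mathcal F_0$ and that $R(0)\in\mathcal F_0$. The proof of Theorem 1 shows that this is so in every iteration.

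**Lemma 2.** *A step $\xi$ given by (7) or (8) satisfies $\xi\ge-b$, $\|\xi\|\le\delta$ and $F(\xi)\le F(0)-2\delta^3$.*

The next result links the matrix factorized by the algorithm to the index, which does not depend on the choice of coordinates $(Y\ Z)$.

**Lemma 3.** *If neither (7) nor (8) is available, then $q\le\kappa_\tau$.*

The search solves about $\eta^{-q/2}$ subproblems. It needs far fewer evaluations, because the iterates of (10) depend in a Lipschitz manner on $u$, up to small errors.

**Lemma 4.** *The subspace search returns $\hat\xi\in\Omega$ with*

$$
F(\hat\xi)\le\inf\{f(y):y\in\mathcal F,\ \|y-x\|\le\delta\}+11\Lambda\eta. \tag{12}
$$

*It creates at most $(J+1)\lceil8\sqrt q/(\delta h)\rceil^q$ centers, the last factor being $1$ if $q=0$.*

We can now bound the total cost. Let $P\le\infty$ be the largest number of points of $\mathcal F_0$ with mutual distances greater than $\delta/2$.

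**Theorem 1.** *Assume A.1–A.3, let $\tau>0$, and let $\kappa\ge\kappa_\tau$ be an integer. The radius $\delta$ in (5) depends only on $L$, $p$ and $\tau$. For every $\varepsilon$ satisfying (6), Algorithm SNC returns an $(\varepsilon,\delta)$-minimizer of (1) after at most*

$$
C\,\min\{\varepsilon^{-1},P\}\ \varepsilon^{-\kappa/(p+1)}\log^2(1/\varepsilon) \tag{13}
$$

*evaluations and $C\,n^{O(p)}\varepsilon^{-1-\kappa}\log^2(1/\varepsilon)$ arithmetic operations. The constant $C$ depends only on $L$, $p$, $\tau$ and $\kappa$.*

The counterpart of [14, Theorem 2] follows by letting $\varepsilon\to0$. Its exponent involves only the exact second-order KKT points.

**Theorem 2.** *Under A.1–A.3 and for any $\tau>0$, every limit point as $\varepsilon\to0$ of the points returned by Algorithm SNC is a local minimizer of (1).*

*In particular, suppose that $\mathcal F_0$ is compact, that LICQ holds on $\mathcal F_0$, and that $f$ and $c$ have locally Lipschitz-continuous $p$-th derivatives near $\mathcal F_0$. Then A.1–A.3 hold for every sufficiently large $L$, and limit points exist. For every such $L$ and every sufficiently small $\tau>0$, the number of evaluations is*
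$$O\big(\varepsilon^{-\kappa_0/(p+1)}\log^2(1/\varepsilon)\big),$$
*with a constant that depends on the problem, on $L$ and on $\tau$.*

As local minimizers at which LICQ holds, these limit points satisfy the second-order necessary condition on the whole critical cone. This is the condition that barrier methods can miss [7].

## 6. Lower bounds

Both terms of the minimum in (13) are needed. This is so already for problems with $n-m=\kappa$, for which $\kappa_\tau\le\kappa$ for every $\tau$.

**Theorem 3.** *For integers $p\ge2$ and $\kappa\ge1$ there is a constant $L$ with the following property. Let $\delta\in(0,1]$. There are $c_0,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, any deterministic method that returns an $(\varepsilon,\delta)$-minimizer of every problem satisfying A.1–A.3, with $\mathcal F$ compact and $n-m=\kappa$, needs*

*(a) at least $c_0\,\varepsilon^{-\kappa/(p+1)}$ evaluations on some such problem whose feasible set is a fixed cube in $\mathbb R^{2\kappa}$;*

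*(b) if $\kappa\ge2$, at least $c_0\,\big(\varepsilon\log(1/\varepsilon)\big)^{-1-\kappa/(p+1)}$ evaluations on some such problem with $n=O(1/\varepsilon)$.*

*This holds even if the method knows $c$ in advance.*

In (b) the feasible set is a long surface that branches repeatedly. To make progress a method must either guess the correct branch or find a narrow well in the objective that indicates it. It must do so about $1/(\varepsilon\log(1/\varepsilon))$ times in succession.

## 7. Conclusions

Under LICQ on the initial level set, and given a feasible point and a bound on the problem constants, convergence to second-order KKT points can be strengthened to convergence to local minimizers. It suffices to search the whole subspace of negative or small curvature whenever single directions stop giving substantial progress. For $\kappa\ge2$, and up to logarithms, the worst-case number of evaluations is that of a problem with only $\kappa$ degrees of freedom.

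We have not shown that the factor $\varepsilon^{-1}$ is needed for $\kappa\le1$, and the lower bounds do not cover randomized methods. The algorithm was designed for the analysis and has not been tested numerically.

## A. Appendix

### A.1. Proof of Lemma 1

Let $\hat x\in\mathcal F_0$ satisfy $\|x-\hat x\|\le r_0$. The set $\mathcal B$ contains every $i$ with $\hat x_i\ge1/L$. Hence the $m$-th singular value of $A$ is at least $1/L-Lr_0\ge1/(2L)$. The rows of $Y$ in $\mathcal N$ vanish, so $W=\nabla c(x)Y=AY$ is invertible, with $\|W^{-1}\|\le2L$.

Put $r_1=1/(8L^2)$. For $\|y-x\|\le2r_1$, Assumption A.1 gives

$$
\|I-W^{-1}\nabla c(y)Y\|\le\tfrac12,\qquad \|(\nabla c(y)Y)^{-1}\|\le4L. \tag{14}
$$

For $\|\xi\|\le r_0$, the map

$$
v\mapsto v-W^{-1}c(x+Z\xi+Yv) \tag{15}
$$

is therefore a contraction with factor $\frac12$ on $\|v\|\le r_1$. It moves the origin by at most $4L^2r_0<r_1/2$, so it maps this ball into itself. Let $v(\xi)$ be its unique fixed point.

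For any $\|v\|\le r_1$, the components of $x+Z\xi+Yv$ in $\mathcal B$ are at least $1/(2L)-2r_1>0$. Those in $\mathcal N$ equal $x_i+\xi_i$. Together with the uniqueness of the fixed point, this proves (a).

By the implicit function theorem, $Dv=-(\nabla c\,Y)^{-1}\nabla c\,Z$, evaluated at $R(\xi)$. Thus $\|DR\|\le1+4L^2$. Repeated differentiation gives $D^jF(\xi)=T_j(R(\xi))$, where $T_0=f$. For $1\le j\le p$, the tensor $T_j(y)$ is a sum of compositions of $Y$, $Z$, $(\nabla c(y)Y)^{-1}$ and derivatives of $f$ and $c$ at $y$ of orders $1$ to $j$. The form of the sum depends only on $j$. By A.1 and (14), each $T_j$ is Lipschitz-continuous on $\|y-x\|\le2r_1$, with a constant computable from $L$ and $p$. This proves (b).

For (c), apply (15) $O(\log(1/\eta))$ times from $v=0$, and evaluate $T_0,\dots,T_p$ at the resulting point. That point is nonnegative by the description of its components above. ∎

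### A.2. Proof of Lemma 2

Since $b\ge0$, we have $d_x\ge-b$ and $g^Td_x\le-\|d_x\|^2$. Step (7) has length $\alpha=\delta/(2\Lambda)<\|d_x\|$, so it is feasible. Moreover,

$$
F(\xi)-F(0)\le-\alpha\delta+\alpha\eta+\tfrac12\Lambda\alpha^2\le-\frac{\delta^2}{4\Lambda}\le-2\delta^3 .
$$

Step (8) is feasible because $b_i>\gamma>\delta$ on the support of $d_n$. The Hessian of $F$ is $\Lambda$-Lipschitz and $\Lambda\delta=\gamma/8$, so

$$
F(\xi)-F(0)\le\delta\eta+\tfrac12\delta^2(\eta-\gamma)+\tfrac16\Lambda\delta^3\le-\tfrac14\gamma\delta^2\le-2\delta^3 . \qquad\blacksquare
$$

### A.3. Proof of Lemma 3

Let $y=R(0)$ and $\Gamma=DR(0)$. The range of $\Gamma$ is $\ker\nabla c(y)$, and $Z^T\Gamma=I$. In particular $\|\Gamma\xi\|\ge\|\xi\|$, and $(\Gamma\xi)_i=\xi_i$ for $i\in\mathcal N$.

By (14) we can choose $\lambda$ so that $z=\nabla f(y)-\nabla c(y)^T\lambda$ satisfies $Y^Tz=0$. Differentiate the identity $F(\xi)=\mathcal L(R(\xi),\lambda)$, and note that $D^2R$ takes its values in the range of $Y$. This gives

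$$
\nabla F(0)=Z^Tz,\qquad \nabla^2F(0)=\Gamma^T\nabla_{xx}\mathcal L(y,\lambda)\,\Gamma. \tag{16}
$$

For $i\in\mathcal N$ we have $y_i=b_i$ and $z_i=\partial_iF(0)$. The remaining components of $\nabla F(0)$ have norm $\|z_{\mathcal B}\|$. Since $|\min(y_i,z_i)|\le|z_i|$, both $\|\min(y,z)\|$ and $\|z_{\mathcal B}\|$ are at most

$$
\|\min(b,\nabla F(0))\|\le\delta+\eta\le\tau .
$$

Let $d=\Gamma\xi$ vanish wherever $y_i\le\tau$. Then $\xi_i=0$ wherever $b_i\le\gamma$. As (8) is not available, (16) yields
$$d^T\nabla_{xx}\mathcal L\,d\ge-(\gamma+\eta)\|\xi\|^2\ge-\tau\|d\|^2 .$$
Hence $(y,\lambda)$ is $\tau$-critical.

Now let $d=\Gamma\xi$ with $\xi$ in the range of $V$. If $z_i>\tau$, then $i\in\mathcal N$ and $g_i>\tau-\eta\ge\gamma$, so $i\in S$ and $d_i=0$. Thus $d$ belongs to (4). Also,
$$d^T\nabla_{xx}\mathcal L\,d\le(\gamma+\eta)\|\xi\|^2\le\tau\|d\|^2 .$$
These vectors $d$ form a subspace of dimension $q$, so $q\le\kappa_\tau$. ∎

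### A.4. Proof of Lemma 4

*Restriction to $\Omega$.* A feasible $y$ with $\|y-x\|\le\delta$ equals $R(\xi)$ for some $\xi\ge-b$ with $\|\xi\|\le\delta$. Lowering $\xi_S$ to $-b_S$ gives a point of $\Omega$, because $\|b_S\|\le\delta$. This does not increase $F$, since $\partial_iF\ge\gamma-\eta-2\Lambda\delta>0$ for $i\in S$ on the ball of radius $2\delta$. Therefore $\min_\Omega F$ is at most the infimum in (12).

*Convexity.* On the coordinates outside $S$ we have $H+3\Lambda VV^T\succeq\gamma I$, by the definition of $V$ and $\|H\|\le2\Lambda$. On $\Omega$,
$$\|\nabla^2F(\xi)-H\|\le2\Lambda\delta+\eta\le\gamma/2 .$$
So the Hessian of $G_u$ in these coordinates has its eigenvalues in $[\gamma/2,4\Lambda]$. The full gradient of $G_u$ is $4\Lambda$-Lipschitz.

The projection $\Pi_\Omega$ is nonexpansive and ignores the coordinates in $S$. With exact gradients, (10) is thus a contraction of $\Omega$ with factor $1-\gamma/(8\Lambda)=1-\delta$. Its fixed point is the minimizer $\xi_u^*$ of $G_u$ on $\Omega$.

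Write $\bar\xi^j(u)$ for the exact iterates and $\xi^j(u)$ for the computed ones. Summing geometric series and using (11), we obtain

$$
\|\xi^j(u)-\bar\xi^j(u)\|\le h^p/\delta,\qquad \|\bar\xi^j(u)-\bar\xi^j(u')\|\le\|u-u'\|/\delta . \tag{17}
$$

*Accuracy.* The diameter of $\Omega$ is less than one, and $(1-\delta)^{J-1}\le\eta\le h^p$. Hence $\xi=\xi^{J-1}(u)$ and $\xi^+=\xi^J(u)$ are both within $2h^p/\delta$ of $\xi_u^*$.

Let $a$ be the bracketed vector in the last step of (10). The projection inequality reads
$$(a+4\Lambda(\xi^+-\xi))^T(\xi^+-\xi^*_u)\le0 .$$
Combining it with convexity and (11),

$$
\begin{aligned}
G_u(\xi^+)-G_u(\xi_u^*)&\le\big(\nabla G_u(\xi^+)-a-4\Lambda(\xi^+-\xi)\big)^T(\xi^+-\xi_u^*)\\
&\le\big(8\Lambda\|\xi^+-\xi\|+4\Lambda h^p\big)\frac{2h^p}{\delta}\le\frac{72\Lambda h^{2p}}{\delta^2}\le\Lambda\eta .
\end{aligned}
$$

The last inequality uses $p\ge2$ and (6).

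Let $\xi^*$ minimize $F$ on $\Omega$, and choose $u\in U$ within $\sqrt\eta$ of $V^T\xi^*$. Then
$$F(\xi^J(u))\le G_u(\xi^J(u))\le G_u(\xi^*)+\Lambda\eta\le F(\xi^*)+\tfrac52\Lambda\eta .$$
Selecting $\hat\xi$ by the values of $\tilde F$ loses at most $8\Lambda\eta$. This proves (12).

*Number of centers.* Divide $[-1,1]^q$ into $\lceil8\sqrt q/(\delta h)\rceil^q$ cubes of diameter at most $\delta h/4$. Fix one cube and one index $j\le J$. By (17) and (6), the points $\xi^j(u)$ with $u$ in that cube have mutual distances at most $h/4+2h^p/\delta<h$. Distinct centers are more than $h$ apart, so these points include at most one center. Summing over the cubes and over $j$ gives the bound. ∎

### A.5. Proof of Theorem 1

Let $x^k$ be the iterates, $R_k$ and $F_k$ the corresponding maps, $y^k=R_k(0)$ and $\varphi_k=f(y^k)$. We show by induction that $x^k$ is within $\eta$ of a point $\hat x^k\in\mathcal F_0$ and that $y^k\in\mathcal F_0$. Initially $\hat x^0=y^0=x^0$. Whenever $\hat x^k$ exists, Lemma 1(a) and (b) give

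$$
\|y^k-\hat x^k\|\le\Lambda\eta,\qquad |\varphi_k-f(\hat x^k)|\le\Lambda\eta . \tag{18}
$$

Suppose iteration $k$ produces a step $\xi$. For (7) and (8), Lemma 2 gives $F_k(\xi)\le\varphi_k-2\delta^3$. After a search, the failure of the stopping test and (11) give $F_k(\xi)\le\varphi_k-\varepsilon/2+5\Lambda\eta$. In both cases $\hat x^{k+1}=R_k(\xi)$ lies in $\mathcal F_0$. From (18) and $\Lambda\eta=\varepsilon/50$,

$$
\varphi_{k+1}\le\varphi_k-\delta^3\ \text{ after (7) or (8)},\qquad \varphi_{k+1}\le\varphi_k-\varepsilon/4\ \text{ in all cases}. \tag{19}
$$

In particular $y^{k+1}\in\mathcal F_0$, which completes the induction. By A.3 and (19) there are at most $L/\delta^3$ steps of the form (7) or (8), and at most $1+4L/\varepsilon$ searches.

Suppose the algorithm stops at $x=x^k$. Then $\operatorname{dist}(x,\mathcal F)\le\eta$, and $|f(x)-\varphi_k|\le2\Lambda\eta$ by (18). For feasible $y$ with $\|y-x\|\le\delta$, (12) and the stopping test yield

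$$
f(y)\ge F_k(\hat\xi)-11\Lambda\eta\ge\varphi_k-\tfrac\varepsilon2-16\Lambda\eta\ge f(x)-\tfrac\varepsilon2-18\Lambda\eta\ge f(x)-\varepsilon .
$$

So $x$ satisfies (2).

Next, let iteration $k$ be a search, and consider any iteration $l\ge k+2$. By (12), (18) and (19),

$$
\varphi_l\le\inf\{f(y):y\in\mathcal F,\ \|y-x^k\|\le\delta\}+12\Lambda\eta-\varepsilon/4 .
$$

As $12\Lambda\eta<\varepsilon/4$, this forces $\|y^l-x^k\|>\delta$, and hence $\|y^l-y^k\|>\delta/2$. Keeping every second search, we see that there are at most $2P$ searches.

By Lemmas 3 and 4, each search creates $O(\varepsilon^{-\kappa/(p+1)}\log(1/\varepsilon))$ centers. Each center costs $O(\log(1/\varepsilon))$ evaluations, and so do lines 1 and 4 of the algorithm. This gives (13).

A search performs $O(\varepsilon^{-\kappa/2}\log(1/\varepsilon))$ steps (10). Each takes $n^{O(p)}$ operations and one pass through the list of centers. Since $\kappa/2+\kappa/(p+1)\le\kappa$, the arithmetic bound follows. ∎

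### A.6. Proof of Theorem 2

Let $x^j\to x^*$ be points returned for tolerances $\varepsilon_j\to0$. Each $x^j$ is within $\varepsilon_j$ of $\mathcal F_0$, so $x^*\in\mathcal F_0$ by A.1. If $y\in\mathcal F$ and $\|y-x^*\|<\delta$, then (2) gives $f(x^j)\le f(y)+\varepsilon_j$ for large $j$. Thus $f(x^*)\le f(y)$.

Now take the hypotheses of the second part. Compactness gives A.1 and A.3 for large $L$, the existence of limit points, and $P<\infty$. At any $x\in\mathcal F_0$, LICQ says that the columns of $\nabla c(x)$ with $x_i>0$ have rank $m$. These components and the $m$-th singular value of these columns stay bounded away from zero near $x$. A finite cover gives A.2 for all large $L$.

It remains to show that $\kappa_\tau\le\kappa_0$ for small $\tau$. Otherwise there are $\tau_j\to0$ and $\tau_j$-critical pairs $(x^j,\lambda^j)$ of index at least $\kappa_0+1$.

Once $\tau_j<1/L$, the components of $z^j$ with $x^j_i\ge1/L$ have norm at most $\tau_j$. By A.2, $\lambda^j$ is bounded. Passing to a subsequence, $(x^j,\lambda^j)$ converges to a KKT pair $(x^*,\lambda^*)$.

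Let $d\in\ker\nabla c(x^*)$ vanish on the active set of $x^*$. By LICQ, $d$ is a limit of vectors $d^j\in\ker\nabla c(x^j)$ that vanish on the same set. For large $j$ that set contains $\{i:x_i^j\le\tau_j\}$. Taking limits in (3) shows that $(x^*,\lambda^*)$ is $0$-critical.

Finally, choose orthonormal bases of subspaces of dimension $\kappa_0+1$ as in the definition of the index, and pass to a convergent subsequence. If $z_i^*>0$, then $z_i^j>\tau_j$ for large $j$. The limiting subspace therefore lies in (4) for $(x^*,\lambda^*)$ and $\tau=0$, and $\nabla_{xx}\mathcal L(x^*,\lambda^*)$ is negative semidefinite on it. This contradicts the definition of $\kappa_0$. The evaluation bound now follows from (13). ∎

### A.7. Proof of Theorem 3

We treat the output of the method as one more query. Fix a $C^\infty$ function $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,\frac14]$ and to $0$ on $[\frac12,\infty)$. The $j$-th derivative of $x\mapsto\chi(\|x-a\|^2/\rho^2)$ has norm $O(\rho^{-j})$, with a constant independent of the dimension.

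A variable $v\in[v_-,v_+]$ is brought to the form (1) through the two nonnegative variables $(v-v_-)/\sqrt2$ and $(v_+-v)/\sqrt2$, whose sum is fixed. This is an isometry onto an affine subspace. We extend all functions by orthogonal projection onto that subspace, and work in the original variables.

**Part (a).** Take $\mathcal F=[0,1]^\kappa$ and answer all queries with $f=0$. Let $x$ be the output, which must be within $\varepsilon$ of $\mathcal F$. Put $\rho=\varepsilon^{1/(p+1)}$. Within distance $\delta$ of $x$ there are at least $c_1\rho^{-\kappa}$ feasible points with mutual distances greater than $2\rho$, where $c_1>0$ depends on $\delta$ and $\kappa$.

If there are fewer queries than points, one such point $a$ is farther than $\rho$ from all of them. The function $f=-2\varepsilon\chi(\|\cdot-a\|^2/\rho^2)$ gives the same answers, and A.1–A.3 hold with a constant independent of $\varepsilon$ and $\delta$. For this function $x$ violates (2).

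**Part (b).** We construct the feasible set, then a family of objectives, and finally the adversary.

*Step 1: the feasible set.* Let $\omega\in C^\infty(\mathbb R)$ be nondecreasing, with $\omega(s)=s$ near $0$ and $\omega(s)=\operatorname{sign}s$ for $|s|\ge\frac12$. Define

$$
\psi(s,t)=\omega(s)+\mathrm i\,t\,(1-\omega(s)^2)\in\mathbb C .
$$

For $|t|\le1$ we have $|\psi|\le1$. The only zero of $\psi$ is $(0,0)$, where its real Jacobian is the identity.

Let $M$ and $D$ be positive integers, chosen in Step 6, and put $T=MD$. The variables are
$$s\in[0,4T+1],\qquad t\in[-1,1],\qquad w\in[0,1]^{\kappa-2},\qquad \zeta\in\mathbb C^T,$$
and the constraints are

$$
\zeta_j^2=\psi(s-4j+2,\,t),\qquad j=1,\dots,T. \tag{20}
$$

We shift the real and imaginary parts of $\zeta$ by $2$, so that their bounds are inactive. Then $n=2\kappa+2T$, $m=\kappa+2T$, and $\mathcal F$ is compact. Any feasible point may serve as $x^0$.

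Call the interval $|s-4j+2|\le\frac12$ the $j$-th *crossing*. Before it $\zeta_j=\pm\mathrm i$, and after it $\zeta_j=\pm1$. The crossings are disjoint, so $c$ satisfies A.1 on all of $\mathcal F$, uniformly in $T$.

The same is true of A.2. The Jacobian is block diagonal. It has a block for each pair representing a component of $w$, and a block $2\zeta_j$ with $|\zeta_j|=1$ for each crossing that does not contain $s$. One further block involves the pairs for $s$ and $t$ and at most one $\zeta_j$. There are two cases.

- If that $\zeta_j$ is absent, or $|\zeta_j|$ exceeds a small constant, use its columns and the larger variable of each pair. This gives a block triangular matrix with a bounded inverse.
- Otherwise $(s-4j+2,t)$ is close to $(0,0)$. All four variables of the two pairs then exceed $\frac13$, and the Jacobian of $\psi$ is close to the identity. Use these four columns.

*Step 2: rooms and levels.* Split $\zeta$ into blocks $\zeta^1,\dots,\zeta^D$ of length $M$. The *stage* of a feasible point is $\sigma=1+\lfloor s/(4M)\rfloor\in\{1,\dots,D+1\}$. At such a point, $\zeta^k\in\{\pm1\}^M$ for $k<\sigma$ and $\zeta^k\in\{\pm\mathrm i\}^M$ for $k>\sigma$. A *room* consists of the feasible points with a given stage $\sigma$ and given blocks $\zeta^k$, $k\ne\sigma$.

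Let $a^1,\dots,a^D\in\{\pm1\}^M$. For a feasible point, let $\pi$ be the largest $k\in\{0,\dots,\sigma-1\}$ with $\zeta^1=a^1,\dots,\zeta^k=a^k$. Define the *level*
$$\nu=\sigma-1-2\pi .$$
Both $\pi$ and $\nu$ are constant on rooms.

We claim that from any feasible point with $\pi<D$, a point of level $\nu-1$ can be reached by a feasible path of length $O(M)$. The path stays in the initial room except for an arbitrarily short final piece.

First move $t$ to the nearer of $\pm1$. Only one right-hand side of (20) can change. It moves along a vertical segment of length at most one, away from the real axis. Its square root therefore travels a length at most $\int_0^1dv/(2\sqrt v)=1$.

For $t=\pm1$ we have $|\psi|^2\ge\frac34$, so $s$ can be varied while $\zeta$ moves at bounded speed. Decrease $s$ to $4M(\sigma-1)$. There are two cases.

- If $\pi<\sigma-1$, decrease $s$ slightly more. This lowers $\sigma$ by one and leaves $\pi$ unchanged.
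- If $\pi=\sigma-1$, increase $s$ to $4M\sigma$, choosing $t=1$ or $t=-1$ before each of the $M$ crossings. The two choices take $\psi$ from $-1$ to $1$ through opposite half-planes, so they produce opposite signs of $\zeta_j$. We can thus arrive with $\zeta^\sigma=a^\sigma$, which raises both $\sigma$ and $\pi$ by one.

In both cases the level drops by one, as claimed.

*Step 3: a net.* Among the feasible points with $\operatorname{dist}(s,4M\mathbb Z)\ge\delta/10$, fix a maximal set $\mathcal V$ with mutual distances at least $\delta/20$. It does not depend on the vectors $a^k$. Every feasible point is within $3\delta/20$ of a point of $\mathcal V$ in its own room. To see this, change $s$ by at most $\delta/10$ within the stage, and use maximality.

For $v\in\mathcal V$ with $\pi(v)<D$, consider chains in $\mathcal V$ that start at $v$ and have steps of length at most $\delta/2$. We require them to stay in the room of $v$ until the last step, which ends at a lower level. Let $k(v)$ be the least number of steps of such a chain.

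Sample the path of Step 2 at spacing $\delta/5$, and replace each sample by a nearby point of $\mathcal V$ in the same room. This shows that
$$1\le k(v)\le K:=\lceil C_1M/\delta\rceil$$
for a constant $C_1\ge1$. Put $k(v)=0$ if $\pi(v)=D$, and define

$$
E=3\varepsilon(K+1),\qquad \beta(v)=E\,\nu(v)-2E+3\varepsilon\,k(v).
$$

If $\pi(v)<D$, let $v_1$ be the next point of a shortest chain. Then

$$
\beta(v)\le E\,\nu(v)-E-3\varepsilon,\qquad \beta(v_1)\le\beta(v)-3\varepsilon . \tag{21}
$$

*Step 4: the objective.* Let $\theta=(1+\omega)/2$ and define

$$
f_0=E\sum_{\ell=1}^D\theta(s-4M\ell)\,(1-2\chi_\ell),\qquad \chi_\ell=\chi\Big(\sum_{k\le\ell}\|\zeta^k-a^k\|^2\Big). \tag{22}
$$

If $DE$ is at most a small constant $c_2$, the derivatives of $f_0$ of orders $1$ to $p+1$ have norm at most $\frac12$.

Consider a ball of radius $1/10$ about a feasible point. If $\theta(s-4M\ell)$ does not vanish identically on it, the first $\ell$ blocks of its center are sign vectors. Then $\chi_\ell$ is identically $0$ or identically $1$ on the ball. Moreover, at most one factor $\theta$ takes values there other than $0$ and $1$. Consequently $|f_0-E\nu|\le E$ on $\mathcal F$. Likewise, on the ball of radius $\delta/50$ about $v\in\mathcal V$, we have $|f_0-E\nu(v)|\le E$, and the derivatives of $f_0$ of orders $1$ to $p+1$ are $O(E)$.

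Put $\rho=(C_2E)^{1/(p+1)}$, which will be at most $\delta/100$. For each $v\in\mathcal V$ choose a feasible point $v'$ with $\|v'-v\|\le\delta/100$, and set

$$
f=f_0+\sum_{v\in\mathcal V}\chi\big(\|\cdot-v'\|^2/\rho^2\big)\,\big(\beta(v)-f_0\big). \tag{23}
$$

We call the terms of this sum *wells*. They are supported in the disjoint balls of radius $\delta/50$ about the points of $\mathcal V$. For a large constant $C_2$, the derivatives of $f$ of orders $1$ to $p+1$ have norm at most one. Also $|f|\le(D+2)E$. So A.1–A.3 hold with a constant $L$ independent of $\varepsilon$ and $\delta$.

*Step 5: location of the approximate minimizers.* Let $\hat x\in\mathcal F$ have $\pi(\hat x)<D$. Note that $f(v')=\beta(v)$ for every $v\in\mathcal V$.

- If $\hat x$ lies in no well, then $f(\hat x)\ge E\nu(\hat x)-E$. By (21), a point $v\in\mathcal V$ of its room within $3\delta/20$ satisfies $f(v')\le f(\hat x)-3\varepsilon$.
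- If $\hat x$ lies in the well of $v$, it is in the room of $v$. Then $f(\hat x)$ is a convex combination of $\beta(v)$ and $f_0(\hat x)>\beta(v)$. By (21), $f(v_1')\le f(\hat x)-3\varepsilon$.

In both cases some feasible point within $3\delta/5$ of $\hat x$ is better by $3\varepsilon$. Since $f$ is $1$-Lipschitz, no point within $\varepsilon\le\delta/5$ of $\hat x$ satisfies (2). Every $(\varepsilon,\delta)$-minimizer therefore has

$$
\|\zeta^D-a^D\|\le\varepsilon . \tag{24}
$$

*Step 6: the adversary.* Apply Lemma 1 at $v\in\mathcal V$ with the zero objective. The map $R$ is $\Lambda$-Lipschitz, does not decrease distances, and sends small nonnegative vectors of $\mathbb R^\kappa$ to feasible points. Hence there are more than $Q=\lfloor c_3\rho^{-\kappa}\rfloor$ admissible positions for $v'$ with mutual distances greater than $2\rho$. Here $c_3>0$ depends only on $p$, $\kappa$ and $\delta$.

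Choose
$$M=\lceil(1+\kappa)\log_2(1/\varepsilon)\rceil,\qquad D=\lfloor c_2/E\rfloor .$$
For small $\varepsilon$ we then have $E=\Theta(\varepsilon\log(1/\varepsilon))$, $\rho\le\delta/100$, $n=O(1/\varepsilon)$ and $DQ<2^M$.

Suppose the method makes at most $DQ$ queries. Divide them into $D$ consecutive phases of at most $Q$ queries each. The adversary starts with the function $E\sum_\ell\theta(s-4M\ell)$ and always answers according to its current function. After phase $\ell$ it does two things.

1. It chooses $a^\ell$ so that $\|\zeta^\ell-a^\ell\|\ge1$ at every query made so far. This is possible because each query excludes at most one of the $2^M$ sign vectors. It adds the term $-2E\,\theta(s-4M\ell)\chi_\ell$ of (22), which vanishes near all these queries.
2. It adds the wells of all $v\in\mathcal V$ with $\pi(v)=\ell-1$, choosing each $v'$ farther than $\rho$ from the queries of phase $\ell$. For $\ell>1$, such a $v$ has $\zeta^{\ell-1}=a^{\ell-1}$, so the queries of earlier phases are at distance at least one from it. These wells therefore vanish near all queries made so far.

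The second operation uses only $a^1,\dots,a^\ell$. Indeed, these vectors determine the set $\{\pi=\ell-1\}$. A point $v$ of that set either has stage $\ell$, or has a later stage and $\zeta^\ell\ne a^\ell$. In both cases the later vectors affect neither $f_0$ near $v$ nor the levels of the points within $\delta/2$ of the room of $v$. So they do not affect $\beta(v)$.

After phase $D$ the adversary adds the wells with $\pi(v)=D$, which also vanish near all queries. The final function has the form (23) and agrees with every answer given. The output is one of the queries, so it has $\|\zeta^D-a^D\|\ge1$ and violates (24).

A correct method thus needs at least $DQ$ evaluations, and
$$DQ\ge c_0\big(\varepsilon\log(1/\varepsilon)\big)^{-1-\kappa/(p+1)} . \qquad\blacksquare$$
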